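# THE COST OF NOT BEING AN ACTUAL BAYES FACTOR: UNIFORM IMPROVEMENT OF DEFAULT BAYES FACTORS WITH UNKNOWN SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berger and Pericchi proposed that an automatic model selection criterion should correspond to a Bayes factor with proper priors. We study the exact form of this requirement for the standard default Bayes factor between two linear models with a common design and unknown scale. For location-scale families this is the intrinsic Bayes factor. Assume that the residual densities are continuous and positive at the origin, that the errors have a moment of some positive order, and that the distribution of the Bayes factor is not singular. Then no proper priors on the regression and scale parameters reproduce it.

This failure has a price when evidence is combined from $d$ independent samples with unrelated parameters. There is a randomized statistic whose two error probabilities are no larger at any cutoff or parameter value. At each fixed cutoff they are smaller by a factor exponential in $d$, provided the log-scales stay bounded. For a single location or scale parameter, under similar conditions, such an improvement exists if and only if the default Bayes factor is not an actual one.

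One sample can already suffice for inadmissibility. We prove this for lognormal against Weibull at every sample size $n\ge4$ and every nontrivial cutoff, and for other standard pairs, including normal against Cauchy, at all large $n$.

## 1. INTRODUCTION

### 1.1 Does It Matter Whether a Bayes Factor Is an Actual One?

The intrinsic Bayes factor (IBF) of Berger and Pericchi (1996), henceforth BP, was designed to satisfy their Principle 1, which favors methods that correspond to plausible proper priors. BP adopted this principle without defending it, and they interpreted the correspondence asymptotically. For nonnested models they left open how far it had been achieved.

Their best nonnested case is the comparison of two location-scale families. With the prior $d\mu\,d\sigma/\sigma$, all such families give the same marginal density to a minimal training sample. The training sample correction therefore disappears, and the IBF equals the formal Bayes factor $B^N$. This exact predictive matching has become a main justification for improper priors in model selection.

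We ask two questions. Is $B^N$ the Bayes factor of some pair of proper priors? If not, is anything lost by using it?

Under the mild conditions stated below, the answer to the first is no. The answer to the second is yes, because the evidence can then be reported in a way that is better under both models at once, whatever the parameters. This is impossible for a Bayes factor with proper priors, so the result gives an operational argument for Principle 1.

### 1.2 Preliminaries

Under model $M_i$, $i=1,2$, the data satisfy
$$X=\Gamma\beta+\sigma\varepsilon. \tag{1.1}$$
Here $\Gamma$ is a known $n\times k$ matrix of rank $k<n$, with $k=0$ allowed, and $\theta=(\beta,\sigma)$ is unknown. The vector $\varepsilon$ has a known density depending on $i$. Let $m_i^N$ be the marginal density under the prior $d\beta\,d\sigma/\sigma$, and let $B^N=m_2^N/m_1^N$.

Let $r$ be the least squares residual vector, and call $a=r/|r|$ the *configuration*. Let $h_i$ be the density of $r$ when $\sigma=1$, obtained by integrating the density of $\varepsilon$ over the column space of $\Gamma$. Put
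$$J_i(a,\gamma)=\int_0^\infty s^{\,n-k-1+\gamma}\,h_i(sa)\,ds .$$
Then $J_i(a,0)$ is the density of the configuration, and $m_i^N(x)=c\,|r|^{-(n-k)}J_i(a,0)$ with $c$ free of $i$. Hence
$$B^N=J_2(a,0)/J_1(a,0). \tag{1.2}$$
Thus choosing $M_2$ when $B^N>b$ is also the most powerful invariant test of its size.

**Condition A.** Each $h_i$ is finite, positive and continuous at $0$, and $E_i|\varepsilon|^\gamma<\infty$ for some $\gamma>0$.

**Definition 1.** A statistic is an *actual Bayes factor* if, for some proper priors under the two models, it equals the Bayes factor of $M_2$ to $M_1$ almost everywhere, up to a constant multiple.

**Definition 2.** The *error probabilities* of a statistic $S$ at the cutoff $b>0$ are
$$\alpha_1(S;b,\theta)=P_{1,\theta}(S>b),\qquad \alpha_2(S;b,\theta)=P_{2,\theta}(S\le b).$$

**Example 1 (Location-scale).** Let $\Gamma=(1,\dots,1)^t$. Let the errors be i.i.d. with a bounded density $g_i$ having a moment of some positive order. Then $h_i(r)=\sqrt n\int\prod_j g_i(\xi+r_j)\,d\xi$. This is continuous by Hölder's inequality and positive at $0$, so Condition A holds. This is BP's Example 4.

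**Example 2 (Lognormal against Weibull).** After taking logarithms, this is Example 1 with $g_1$ standard normal and $g_2(x)=\exp(x-e^x)$, the extreme value density. Here $B^N$ is the reference prior IBF of BP's Example 6.

**Example 3 (Regression and nested models).** Condition A holds for any $\Gamma$ when the errors are i.i.d. with a positive, bounded, continuous density having a moment of some positive order.

It also holds for nested normal linear models, once the extra coefficients are integrated against a proper prior that is scaled by $\sigma$ and has such a moment. Jeffreys's Cauchy prior and BP's intrinsic prior for a normal mean are of this kind. In this nested case the conditional prior is treated as part of $M_2$. It is held fixed in Definition 1, and $\alpha_2$ is averaged over it.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### 1.3 Relationship to Earlier Work

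**1.3.1 Justifications of $B^N$.** Berger, Pericchi and Varshavsky (1998) extended exact predictive matching to group models with right Haar priors. Bayarri, Berger, Forte and García-Donato (2012) made it a criterion for choosing priors. The invariant test is maximin by the Hunt–Stein theorem (Lehmann and Romano, 2005). Pérez-Ortiz, Lardy, de Heide and Grünwald (2024) proved the corresponding optimality of $B^N$ as an e-statistic. These last two results concern the worst case. They are compatible with ours, because our gains vanish as the parameters go to infinity in suitable directions.

**1.3.2 Admissibility of invariant tests.** Under moment and regularity conditions, the best invariant test is admissible when there is one unknown location or scale parameter (Lehmann and Stein, 1953; Brown and Fox, 1974). Kiefer and Schwartz (1965) showed that many invariant tests in normal theory are proper Bayes.

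The closest earlier result is that of Portnoy and Stein (1971), who showed that a best invariant test can be inadmissible when there are three or more location parameters. Theorem 2 gives an exact criterion for improvement under replication, treats all cutoffs with one statistic, and gives an exponential gain. Theorem 3 obtains inadmissibility with only one location and one scale parameter.

**1.3.3 Borrowed devices.** The vector field in Lemma A1 generalizes that of Stein (1956), and its use through a Taylor expansion follows Brown (1966). We also use the tilting of Chernoff (1952) and a splitting argument as in Nummelin (1978). The comparison of composite tests by error exponents goes back to Hoeffding (1965). Stein (1964) and Brown (1968) exploited the ratio of sample mean to sample standard deviation in estimating a scale, and Buehler and Feddersen (1963) exploited it for the $t$ interval.

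### 1.4 Preview

Section 2 shows that $B^N$ is not an actual Bayes factor. Section 3 contains the main theorem, on combining independent samples. Section 4 treats a single sample, and Section 5 summarizes the results and their limits.

## 2. WHEN IS A DEFAULT BAYES FACTOR AN ACTUAL ONE?

### 2.1 A Criterion

The following structure is all that we need.

**Condition B.** There are a real statistic $U$, a statistic $A$ with values in a Polish space, and a function $\eta(\theta)$ with range $\mathbb R$, such that the following hold for $Z=U-\eta(\theta)$.

(i) Under each model, the law of $(Z,A)$ is free of $\theta$.

(ii) The laws $Q_1,Q_2$ of $A$ are equivalent. We write $B=(dQ_2/dQ_1)(A)$.

(iii) $E_i e^{\gamma|Z|}<\infty$ for $i=1,2$ and some $\gamma>0$.

Condition A implies Condition B, with $U=\log|r|$, $\eta=\log\sigma$, $A$ the configuration, and $B=B^N$. If the only unknown is one location or one scale parameter, $(U,A)$ can be taken to be the whole of the data.

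Let $G_{i,a}$ be the conditional law of $Z$ given $A=a$ under $M_i$. Define the convolution
$$H_{a,a'}=G_{2,a}*G_{1,a'}.$$

**Lemma 1.** *Under Condition B, the statistic $B$ is an actual Bayes factor for the data $(U,A)$ if and only if*
$$H_{a,a'}=H_{a',a}\quad\text{for almost all }(a,a'). \tag{2.1}$$

*Proof.* Since $E_1B=1$, the constant multiple in Definition 1 must be $1$. Priors $\pi_1,\pi_2$ for $\eta$ give the Bayes factor $B$ exactly when the two marginal laws have the same conditional distribution of $U$ given $A$. That is,
$$\pi_1*G_{1,a}=\pi_2*G_{2,a}\quad\text{for almost all }a. \tag{2.2}$$

If (2.1) holds, fix a typical $a'$ and take $\pi_1=G_{2,a'}$ and $\pi_2=G_{1,a'}$. These satisfy (2.2).

Conversely, (2.2) gives
$$\pi_1*\pi_2*H_{a,a'}=(\pi_1*G_{1,a})*(\pi_1*G_{1,a'}),$$
and the right side is symmetric in $(a,a')$. The characteristic function of $\pi_1*\pi_2$ is nonzero near $0$, so those of $H_{a,a'}$ and $H_{a',a}$ agree near $0$. By (iii) they are analytic, and hence agree everywhere. □

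### 2.2 Models with Unknown Scale

**Theorem 1.** *Suppose that Condition A holds and that $B^N$ is not almost everywhere equal to $1$. Then $B^N$ is not an actual Bayes factor, either for $X$ or for $(U,A)$.*

*Proof.* Because $B^N$ is a function of $A$, priors that make it the Bayes factor for $X$ also make it the Bayes factor for $(U,A)$. So it suffices to refute (2.1).

For $-(n-k)<\gamma\le0$ and almost all $a$,
$$\int e^{\gamma z}G_{i,a}(dz)=J_i(a,\gamma)/J_i(a,0)<\infty .$$
Thus (2.1) implies
$$\frac{J_2(a,\gamma)\,J_1(a',\gamma)}{J_2(a,0)\,J_1(a',0)}=\frac{J_2(a',\gamma)\,J_1(a,\gamma)}{J_2(a',0)\,J_1(a,0)}. \tag{2.3}$$
As $\gamma\downarrow-(n-k)$, continuity of $h_i$ at $0$ gives $(n-k+\gamma)J_i(a,\gamma)\to h_i(0)>0$. The ratio of the two numerators in (2.3) therefore tends to $1$, so the denominators are equal. By (1.2), $B^N$ is constant almost everywhere, and the constant is $E_1B^N=1$. □

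The excluded case $B^N\equiv1$ can also fail to be actual. For two i.i.d. observations, the mean of $|X_2|\,1\{|X_1|\le1\}$ is bounded over all normal laws and infinite under every Cauchy law. So no proper priors match these two families on a minimal training sample.

## 3. COMBINING INDEPENDENT SAMPLES

### 3.1 The Main Theorem

Suppose that $d$ independent samples follow the same model, each with its own parameter $\theta_j$. Write $\boldsymbol\theta=(\theta_1,\dots,\theta_d)$ and $\eta_j=\eta(\theta_j)$. The default Bayes factor is
$$B_d=\prod_{j=1}^d B(A_j).$$
In Example 1 this is the IBF of the combined problem under the product prior. An instance is the choice of a lifetime distribution from the failure records of $d$ different airplanes.

We assume that the distribution of $B$ is not singular with respect to Lebesgue measure. Under Condition A this holds whenever $B^N$ is continuously differentiable, with nonzero gradient, near some sample. In Example 2 it holds for every $n\ge3$; see Section 4.2.

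**Theorem 2.** *Suppose that Condition B holds and that the distribution of $B$ is not singular. Then exactly one of the following is true.*

*(a) $B$ is an actual Bayes factor for $(U,A)$.*

*(b) There are statistics $B_d^*$, depending on the $(U_j,A_j)$ and on auxiliary random numbers, with the following three properties for both $i=1$ and $i=2$.*

*(i) For all $d$, $b$ and $\boldsymbol\theta$,*
$$\alpha_i(B_d^*;b,\boldsymbol\theta)\le\alpha_i(B_d;b,\boldsymbol\theta). \tag{3.1}$$

*(ii) For each $b$ and all $d\ge d_0(b)$, the inequality (3.1) is strict at every $\boldsymbol\theta$.*

*(iii) For each $t>0$ there is $c_t>0$ such that, for each $b$ and all large $d$,*
$$\alpha_i(B_d^*;b,\boldsymbol\theta)\le e^{-c_td}\,\alpha_i(B_d;b,\boldsymbol\theta)\quad\text{whenever }\max_j|\eta_j|\le t. \tag{3.2}$$
*A bound of the same form holds for the average errors when the $\eta_j$ are i.i.d. from any fixed distribution.*

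The statistic $B_d^*$ does not depend on $b$, on $t$, or on the distribution in (iii). Theorems 1 and 2 together give the following.

**Corollary 1.** *In model (1.1), suppose that Condition A holds and that the distribution of $B^N$ is not singular. Then conclusion (b) holds, with $\eta_j=\log\sigma_j$.*

Property (i) says that $B_d^*$ is stochastically smaller than $B_d$ under $M_1$ and stochastically larger under $M_2$. It is therefore at least as good under every loss that is monotone in the reported evidence, including the logarithmic and quadratic scores of the posterior model probability. It also retains the property $E_{1,\boldsymbol\theta}B_d^*\le1$.

### 3.2 A Statistic That Drifts Toward the True Model

A *block* consists of $p$ pairs of samples. In the $j$th pair, write $(U_j,A_j,\eta_j)$ for the quantities belonging to the first sample, and $A_j'$ for the value of $A$ in the second. Let $\mathcal A$ be the $\sigma$-field generated by the *unordered* pairs $\{A_j,A_j'\}$, and put $\eta=(\eta_1,\dots,\eta_p)$.

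The block's contribution to $B_d$ is $\mathcal A$-measurable. The next lemma shows that usable information remains after conditioning on $\mathcal A$.

**Lemma 2.** *Suppose that Condition B holds and (2.1) fails. Then, for some $p$, there are an event $D\in\mathcal A$ of positive probability, a bounded randomized statistic $T$ vanishing off $D$, and a positive continuous function $w$ on $\mathbb R^p$, such that on $D$, for all parameter values,*
$$E_1[T\mid\mathcal A]\le-w(\eta),\qquad E_2[T\mid\mathcal A]\ge w(\eta),\qquad E_i[T^2\mid\mathcal A]\le Cw(\eta). \tag{3.3}$$

*Proof.* For almost all $(a,a')$, the laws $H_{a,a'}$ and $H_{a',a}$ are determined by their moments. By a countable decomposition and symmetry, there are an integer $q\ge1$ and a set $\mathcal E$ of pairs, of positive measure, on which:

- the two laws have the same moments of order less than $q$;
- $\Delta(a,a'):=\int z^q\,(H_{a,a'}-H_{a',a})(dz)\ge c$;
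- the integral of $e^{\gamma|z|}$ under each $G_{i,a}$ and $G_{i,a'}$ is at most $C$.

Since $\Delta$ is antisymmetric, $\mathcal E$ is disjoint from its reflection. Take $p$, $P$ and $f_j$ from Lemma A1 in Appendix 1.

Let $D$ be the event that each of the $p$ pairs lies in $\mathcal E$ in one of its two orders. On $D$, set $\iota_j=1$ if $(A_j,A_j')\in\mathcal E$ and $\iota_j=-1$ otherwise. Set $\Delta_j=|\Delta(A_j,A_j')|$. Draw independent auxiliary variables $Z_j'\sim G_{1,A_j'}$, and put $Y_j=U_j+Z_j'$.

Condition on $\mathcal A$ and work on $D$. The pairs $(\iota_j,Y_j)$ are independent, and each $\iota_j$ is a fair sign. Let $(a,a')$ be the ordering of the $j$th pair that lies in $\mathcal E$.

- Under $M_1$, the variable $Y_j-\eta_j$ has law $G_{1,a}*G_{1,a'}$, whatever the value of $\iota_j$.
- Under $M_2$, it has law $H_{a,a'}$ if $\iota_j=1$ and law $H_{a',a}$ if $\iota_j=-1$.

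For $R\ge1$ define
$$S=\sum_{j=1}^p\frac{2\,q!}{\Delta_j}\,\iota_j\,f_j(Y/R).$$
Then $E_1[S\mid\mathcal A]=0$. Let $Y^{(j)}$ be $Y$ with its $j$th coordinate replaced by $\eta_j$, and let $e_j$ be the $j$th unit vector. Then
$$E_2[\iota_jf_j(Y/R)\mid\mathcal A]=\tfrac12E_2\Big[\int f_j\big((Y^{(j)}+ze_j)/R\big)\,(H_{a,a'}-H_{a',a})(dz)\,\Big|\,\mathcal A\Big].$$
Expand in $z$ to order $q$. The terms of lower order integrate to zero. In the term of order $q$, replace $Y^{(j)}$ by $\eta$. By Lemma A1 and the moment bounds on $\mathcal E$, both the Taylor remainder and this replacement contribute $O(R^{-q-1})/P(\eta/R)$, uniformly. Hence, for a fixed large $R$,
$$E_2[S\mid\mathcal A]=R^{-q}\Big\{\sum_j\partial_j^qf_j(\eta/R)+\frac{O(R^{-1})}{P(\eta/R)}\Big\}\ge\frac{R^{-q}}{2P(\eta/R)} .$$

The same bounds show that $E_i[1/P(Y/R)\mid\mathcal A]$ lies between $c/P(\eta/R)$ and $C/P(\eta/R)$. Also $S^2\le C/P(Y/R)$. So (3.3) holds for
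$$T=\{S-\epsilon/P(Y/R)\}\,1_D,$$
with $\epsilon$ small and $w(\eta)$ a small multiple of $1/P(\eta/R)$. □

### 3.3 Construction of the Improved Factor

We would like to add a small multiple of $T$ to $\log B_d$ for each block. To obtain an exact inequality at every cutoff, we apply this correction to a component of $\log B_d$ whose density is known.

**Step 1 (Tilting).** The function $\lambda\mapsto E_1B^\lambda$ is strictly convex on $[0,1]$ and equals $1$ at both ends. Let $\lambda\in(0,1)$ be its minimizer and $\rho<1$ its minimum. Under $d\tilde Q=\rho^{-1}B^\lambda dQ_1$, the variable $\log B$ has mean zero and finite positive variance.

**Step 2 (Marking).** Under $\tilde Q$, the law of $\log B$ dominates a nonzero measure with a bounded density. The convolution of that density with itself is continuous. So the law of the sum of two independent copies of $\log B$ dominates a positive multiple of the uniform law on some interval $[l_0-\omega,l_0+\omega]$.

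We *mark* a pair of samples with probability equal to the corresponding Radon–Nikodym derivative, evaluated at the sum of their two log Bayes factors. Given a mark, this sum is uniform on the interval under $\tilde Q$.

**Step 3 (Allocation).** Let $N=\lfloor d/(2p+2)\rfloor$. Form $N$ disjoint blocks, with statistics $T_1,\dots,T_N$, and $N$ further *reserve* pairs. Apply the marking to the reserve pairs, and let $K$ be the number marked. Let $V$ be the total log Bayes factor of the marked pairs, minus $Kl_0$. Put
$$W=\kappa\,(T_1+\dots+T_N),$$
where $\kappa>0$ is a small constant, free of $d$, to be chosen below.

**Step 4 (Correction).** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes off $[-\frac12,\frac12]$. For $K\ge1$, put $\chi_K(v)=\chi(v/(K\omega))$, and let $\Phi_x$ be the time-$x$ flow of $\dot v=\chi_K(v)$. Define
$$B_d^*=B_d\exp\{\Phi_W(V)-V\}. \tag{3.4}$$
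If $K=0$, put $B_d^*=B_d$.

### 3.4 Proof of Theorem 2

If (a) holds, $B_d$ is the likelihood ratio of the two marginal laws under the product priors. Property (ii) would then contradict the Neyman–Pearson lemma. So (a) and (b) cannot both hold.

Now suppose that (a) fails. By Lemma 1, Lemma 2 applies. We show that (3.4) has the three properties.

*Proof of (i).* Let $\mathcal G$ be generated by the unordered pairs in the blocks, the marks, and the $A_j$ of all unmarked reserve samples and unused samples. Then $R_0=\log B_d-V$ is $\mathcal G$-measurable. Given $\mathcal G$, the variables $V,T_1,\dots,T_N$ are independent.

Suppose $K\ge1$, and let $u_K$ be the density of a sum of $K$ independent uniform variables on $[-\omega,\omega]$. The conditional density $p_i$ of $V$ is proportional to $e^{-\lambda v}u_K(v)$ under $M_1$, and to $e^{(1-\lambda)v}u_K(v)$ under $M_2$.

Put $v_0=\log b-R_0$. Since $\Phi_x$ is increasing,
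$$P_i(B_d^*>b\mid\mathcal G,W)=\Psi_i(W),\qquad \Psi_i(x)=\int_{\Phi_{-x}(v_0)}^\infty p_i(v)\,dv ,$$
while $P_i(B_d>b\mid\mathcal G)=\Psi_i(0)$. We have $\Psi_i'=p_i\chi_K$ and $\Psi_i''=-\chi_K\,(p_i\chi_K)'$, with the right sides evaluated at $\Phi_{-x}(v_0)$. By Lemma A2, each $\Psi_i$ satisfies
$$|\Psi''|\le C_0\Psi'\quad\text{a.e.},\qquad C_0=1+(12+\sup|\chi'|)/\omega . \tag{3.5}$$
This constant does not depend on $d$, $K$ or $b$.

For any $\Psi$ satisfying (3.5) and any $|y|\le1$, Gronwall's inequality and Taylor's formula give
$$|\Psi(x+y)-\Psi(x)-y\Psi'(x)|\le\tfrac12C_0e^{C_0}y^2\,\Psi'(x).$$
Let $D_l$ and $w_l$ be the event $D$ and the value of $w$ for block $l$. By (3.3), for all sufficiently small $\kappa$,
$$\begin{aligned}E_1[\Psi(x+\kappa T_l)\mid\mathcal G]&\le\Psi(x)-\tfrac12\kappa\,w_l\,1_{D_l}\Psi'(x),\\ E_2[\Psi(x+\kappa T_l)\mid\mathcal G]&\ge\Psi(x)+\tfrac12\kappa\,w_l\,1_{D_l}\Psi'(x).\end{aligned} \tag{3.6}$$
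Applying (3.6) to one block at a time yields
$$E_1[\Psi_1(W)\mid\mathcal G]\le\Psi_1(0),\qquad E_2[\Psi_2(W)\mid\mathcal G]\ge\Psi_2(0). \tag{3.7}$$
Taking expectations proves (i).

*Proof of (ii).* The inequalities (3.7) are strict if some $D_l$ occurs, $K\ge1$ and $|v_0|\le K\omega/4$, because then $\Psi_i'(0)>0$.

When the $A_j$ are i.i.d. from $\tilde Q$, both $d^{-1}\log B_d$ and $V/d$ tend to zero in probability, while $K/d$ has a positive limit. The event just described therefore has probability tending to $1$. Its probability under $M_i$ is free of $\boldsymbol\theta$, and is positive for $d\ge d_0(b)$ because $Q_i$ is equivalent to $\tilde Q$.

*Proof of (iii).* Put $\lambda_1=\lambda$ and $\lambda_2=\lambda-1$, and define
$$d\tilde P_i=\rho^{-d}B_d^{\lambda_i}\,dP_{i,\boldsymbol\theta}.$$
Under either of these laws the $A_j$ are i.i.d. from $\tilde Q$, and the conditional laws of the $T_l$ given $\mathcal G$ are unchanged. Apply (3.6) to $\Psi(x)=e^{\lambda_ix}/\lambda_i$. Independence of the blocks gives
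$$\tilde E_i\,e^{\lambda_iW}\le\prod_{l=1}^N(1-c\,w_l).$$

By Hoeffding's inequality there are $c_1,c_2>0$, not depending on $\kappa$, such that the event
$$F=\{K\ge c_1N,\ |V|\le K\omega/8\}$$
has $\tilde P_i(F^c)\le Ce^{-c_2N}$. Decrease $\kappa$ so that $\kappa\sup|T|\le\min(c_1\omega/8,\ c_2/2)$. On $F$ we have $|V|+|W|\le K\omega/4$, so the exponent in (3.4) equals $W$. In every case its absolute value is at most $|W|\le c_2N/2$. Therefore
$$\rho^{-d}E_{i,\boldsymbol\theta}(B_d^*)^{\lambda_i}\le\prod_{l=1}^N(1-c\,w_l)+Ce^{-c_2N/2}.$$
By Markov's inequality,
$$\alpha_i(B_d^*;b,\boldsymbol\theta)\le b^{-\lambda_i}\rho^d\Big\{\prod_{l=1}^N(1-c\,w_l)+Ce^{-c_2N/2}\Big\}. \tag{3.8}$$

For the errors of $B_d$ we need a lower bound. By the central limit theorem under $\tilde Q$, the probability that $\log B_d$ lies within $\sqrt d$ of $\log b$, on either specified side, stays bounded away from zero. Hence $\alpha_i(B_d;b,\boldsymbol\theta)\ge\rho^de^{-C\sqrt d}$ for large $d$.

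If all $|\eta_j|\le t$, the $w_l$ are bounded away from zero, and (3.2) follows. If the $\eta_j$ are i.i.d., the product in (3.8) has mean $(1-c\,Ew_1)^N$ with $Ew_1>0$, which gives the last assertion. □

## 4. A SINGLE SAMPLE

### 4.1 Inadmissibility Without Replication

In Example 1 the location and scale parameters interact, and this can make replication unnecessary.

**Theorem 3.** *Consider one i.i.d. sample of size $n$ from one of two location-scale families. In each case below there is a randomized test whose two error probabilities are strictly smaller, at every $(\mu,\sigma)$, than those of $B^N$ at the cutoff $b$.*

*(a) The families are those of Example 2, $n\ge4$, and $\min B^N<b<\max B^N$.*

*(b) The families are any other pair among the following four: normal, extreme value, logistic, and Student $t_\nu$ for one fixed $\nu\ge1$. The cutoff $b>0$ is arbitrary, and $n\ge n_0(b)$.*

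Write $\varepsilon_j=\xi+sa_j$, where $\xi=\bar\varepsilon$, $s>0$ and $a$ is the configuration. Put $\delta=\mu/\sigma$. Then $t=\bar x/|r|$ equals $(\delta+\xi)/s$. Given $a$, the pair $(\xi,s)$ has density
$$k_i(\xi,s\mid a)\propto s^{n-2}\prod_jg_i(\xi+sa_j). \tag{4.1}$$
Let $(K_{i,a}f)(\delta)=E_{i,\theta}[f(t)\mid a]$. In this section and in Appendix 2, $w(t)=1/(1+|t|)$. Since $1+|\delta|\le1+|\xi|+s|t|$,
$$w\big((\delta+\xi)/s\big)\le(1+|\xi|+s)\,w(\delta). \tag{4.2}$$

Call $a$ a *boundary point* if the following two conditions hold.

- Every neighborhood of $a$ meets both $\{B^N>b\}$ and $\{B^N\le b\}$ in positive measure.
- $B^N$ and the densities (4.1) are continuous at $a$, the latter in $L^1((1+|\xi|+s)\,d\xi\,ds)$.

At such a point $B^N(a)=b$.

**Lemma 3.** *Suppose that there are finitely many boundary points $a^j$, and functions $f_j$ with $|f_j|\le Cw$, such that*
$$\sum_jK_{1,a^j}f_j\le-cw,\qquad \sum_jK_{2,a^j}f_j\ge cw. \tag{4.3}$$
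*Then the conclusion of Theorem 3 holds.*

*Proof.* Let $\phi=1\{B^N>b\}$. Near each $a^j$, choose sets $E_j\subset\{\phi=0\}$ and $E_j'\subset\{\phi=1\}$ of positive measure. With $f_j^\pm$ the positive and negative parts of $f_j$, put
$$\phi^*=\phi+\epsilon\sum_j\Big\{\frac{f_j^+(t)\,1_{E_j}(a)}{Q_1(E_j)}-\frac{f_j^-(t)\,1_{E_j'}(a)}{Q_1(E_j')}\Big\}.$$
By (4.2), continuity, and $dQ_2=B^NdQ_1$,
$$E_{i,\theta}(\phi^*-\phi)=\epsilon\,b^{\,i-1}\Big\{\sum_jK_{i,a^j}f_j(\delta)+o(1)\,w(\delta)\Big\},$$
where $o(1)\to0$ uniformly in $\delta$ as the sets shrink. Fix the sets so that this term is below $c/2$ in absolute value. Then take $\epsilon$ small enough that $0\le\phi^*\le1$. □

We prove part (a) next. Part (b) is proved in Appendix 2.

### 4.2 Lognormal Against Weibull

**Example 2 (continued).** For the normal model, $K_{1,a}$ and the density of the configuration do not depend on $a$. Put $L_a(s)=\sum_je^{sa_j}$. Since $\sum_j a_j=0$,
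$$k_2(\xi,s\mid a)\propto s^{n-2}\exp\{n\xi-e^\xi L_a(s)\},\qquad B^N(a)=c\int_0^\infty s^{n-2}L_a(s)^{-n}\,ds .$$
Both $g_2$ and $|g_2'|$ are at most $Ce^{-|x|}$. Hence $B^N$ is continuously differentiable in $a$, and so is $k_2$ in the weighted $L^1$ norm.

*Proof of Theorem 3(a).* There are four steps.

**Step 1 (The level set is smooth).** The set of configurations with $a_1<\dots<a_n$ is connected, and its permutations are dense in the sphere. It therefore contains a point $a$ with $B^N(a)=b$.

A tangent vector $v$ at $a$ satisfies $\sum v_j=\sum v_ja_j=0$. So $D_v(s)=\sum_jv_je^{sa_j}$ vanishes to second order at $s=0$. The derivative of $B^N$ along $v$ is a positive multiple of the total mass of
$$\tau_v(ds)=-D_v(s)\,s^{n-1}L_a(s)^{-n-1}\,ds .$$
A nonzero exponential sum with $l$ terms has at most $l-1$ real zeros, counted with multiplicity. For $v\ne0$ supported on three coordinates, $D_v$ thus has no positive zero, and the derivative is nonzero. Hence the level set is smooth near $a$ and consists there of boundary points.

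**Step 2 (A direction with one sign change).** Choose $v\ne0$ supported on four coordinates and tangent to the level set. This is possible because there are only three linear constraints. Now $\tau_v$ has total mass zero, and $D_v$ has at most one positive zero. So $\tau_v$ changes sign exactly once, at some $s_0$. Replacing $v$ by $-v$ if necessary, we may assume it is positive on $(0,s_0)$.

Let $s_-<s_0<s_+$ be random variables distributed as the normalized positive and negative parts of $\tau_v$. Let $y=\delta+\log\zeta$, where $\zeta$ is an independent Gamma$(n+1)$ variable. Take a curve $a(u)$ in the level set with $a(0)=a$ and $a'(0)=v$. The normalizing constant of $k_2$ is constant along this curve. Differentiating, and substituting $\zeta=e^\xi L_a(s)$, we obtain
$$\frac d{du}K_{2,a(u)}f\,\Big|_{u=0}=c\,\{Ef(t_-)-Ef(t_+)\},\qquad t_\pm=\frac{y-\log L_a(s_\pm)}{s_\pm}. \tag{4.4}$$

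**Step 3 (A function making (4.4) positive).** Let $\psi(x)=(1-1/x)^+$ for $x>0$, with $\psi(0)=0$. Put $f(t)=\psi(|t|/R)-1$, so that $|f|\le Cw$. We show that (4.4) is at least $cw(\delta)$ for large $R$.

Let $\varrho=s_-/s_0$, which has a positive density on $(0,1)$. For $0\le\epsilon<\frac12$ put
$$\Lambda(x)=E\,\psi\big((1-\epsilon)x/\varrho\big)-\psi\big((1+\epsilon)x\big).$$

- For $x\le\frac12$ the second term vanishes, so $\Lambda\ge0$.
- On $[\frac12,2]$, $\Lambda$ is positive when $\epsilon=0$, and hence also for small $\epsilon$.
- For $x\ge2$, $\Lambda(x)=x^{-1}\{(1+\epsilon)^{-1}-(1-\epsilon)^{-1}E\varrho\}$.

We can therefore fix $\epsilon>0$ so that $\Lambda\ge0$ everywhere and $\Lambda(x)\ge c/x$ for $x\ge2$.

Since $\log n\le\log L_a(s)\le\log n+s$, we have, with $C_1=\log n+s_0$,
$$|t_+|\le(|y|+C_1)/s_0,\qquad |t_-|\ge(|y|-C_1)/s_- .$$
Take $R\ge C_1(1+1/\epsilon)/s_0$, and condition on $y$. If $|y|<C_1/\epsilon$, then $f(t_+)=-1\le f(t_-)$. Otherwise the conditional mean of $f(t_-)-f(t_+)$ is at least $\Lambda(|y|/(s_0R))$. So (4.4) is at least
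$$c\,E\big[\,|y|^{-1};\ |y|\ge2s_0R\,\big].$$
This is positive, continuous in $\delta$, and at least of order $1/|\delta|$ at infinity. Hence it is at least $cw(\delta)$.

**Step 4 (Conclusion).** By (4.2) and differentiability in the weighted norm, $(K_{2,a(u)}-K_{2,a})f\ge cw$ for some small $u>0$. Use the function $Mf$ at $a(u)$ and the function $-Mf-w$ at $a$. The first sum in (4.3) is then $-K_{1,a}w\le-cw$. The second is at least $(Mc-C)w$. For large $M$, Lemma 3 applies. □

## 5. CONCLUSIONS AND RECOMMENDATIONS

**What has been shown:**

1. Exact predictive matching does not make a default Bayes factor an actual one. Under Condition A, a nonconstant $B^N$ is never actual.

2. Under the conditions of Theorem 2, being an actual Bayes factor for $(U,A)$ is exactly what prevents uniform improvement when such data are combined. When improvement is possible, it raises the exponential rate at which both errors decrease for bounded $\eta_j$.

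3. For the pairs, cutoffs and sample sizes in Theorem 3, the most powerful invariant test is inadmissible in a single sample.

**Limitations:**

1. The improved procedures are randomized. Like Stein's estimator, they depend on an arbitrary unit or origin of measurement. We do not claim that they are admissible.

2. The constants have not been optimized and may be very small. The size of the best attainable gain is open.

3. For nested models, Corollary 1 concerns errors averaged over the conditional prior of the extra parameters.

4. Theorem 3 does not cover all pairs of families, and its part (b) gives no explicit $n_0$.

**Recommendation:** When a model is to be chosen from many samples with separate scales, the product of the default Bayes factors should not be regarded as an efficient summary. The relation between each sample's spread and its configuration carries further evidence, and this evidence can be used without any assumption linking the scales.

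## APPENDIX 1. Technical Lemmas

**Lemma A1.** *Let $q\ge1$. On $\mathbb R^p$, put $P(y)=1+\sum_jy_j^{2q}$ and $f_j(y)=y_j^q/P(y)$. If $p$ is large enough, then*
$$\sum_j\partial_j^qf_j\ge1/P .$$
*Moreover, $f_j^2\le1/P$, all partial derivatives of $f_j$ of order $q+1$ are $O(1/P)$, and $P(y)\le C(1+|z|)^{2q}P(y+z)$ for all $y,z$.*

*Proof.* Repeated differentiation gives
$$\partial_j^qf_j=\frac{q!}{P}+\sum_{l=1}^qc_{q,l}\,\frac{y_j^{2ql}}{P^{l+1}},$$
with real coefficients $c_{q,l}$ that do not depend on $p$. Since $\sum_jy_j^{2ql}\le P^l$, the sum over $j$ is at least $(p\,q!-\sum_l|c_{q,l}|)/P$.

The function $f_j$ is the restriction to $y_0=1$ of a function of $(y_0,y)$ that is smooth off the origin and homogeneous of degree $-q$. Its derivatives of order $q+1$ are therefore $O((1+|y|)^{-2q-1})$. The remaining claims follow because $y_j^{2q}\le P$ and $P$ is comparable to $(1+|y|)^{2q}$. □

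**Lemma A2.** *For every $K\ge1$, the function $\log u_K$ is Lipschitz on $[-K\omega/2,\,K\omega/2]$ with constant $12/\omega$.*

*Proof.* The density $u_K$ is even, log-concave and at most $1/(2\omega)$. The sum exceeds $3K\omega/4$ with probability at least $8^{-K}$, so $u_K(3K\omega/4)\ge4\cdot8^{-K}/(K\omega)$. Thus $\log u_K$ falls by at most $3K$ on $[0,3K\omega/4]$. By concavity, its slope on $[0,K\omega/2]$ is at least $-3K/(K\omega/4)$. □

## APPENDIX 2. Proof of Theorem 3(b)

For a compactly supported distribution $F$, define
$$\ell_i(\xi,s;F)=\log s+\int\log g_i(\xi+sx)\,dF(x),\qquad \Delta(F)=\sup\ell_2-\sup\ell_1 .$$
We identify a sample with its empirical distribution.

**Step 1 (Tails of the likelihood).** Consider distributions $F$ that are supported in a fixed interval and give mass at most $\frac14$ to every interval of some fixed length. Uniformly over these,
$$e^{\ell_i(\xi,s;F)}\le C\,(1+|\xi|+s+1/s)^{-1/2}. \tag{A.1}$$
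To see this, note that all four densities satisfy $g(x)\le C(1+|x|)^{-2}$. For $s\le1$, this gives $e^{\ell_i}\le Cs(1+|\xi|)^{-2}$. For $s\ge1$, we have $|\xi+sx|\ge c(s+|\xi|)$ on a set of mass at least $\frac34$, so $e^{\ell_i}\le Cs(s+|\xi|)^{-3/2}$.

**Step 2 (The maximizers).** For a sample of at least three points, all distinct, $\ell_i$ has a unique and nondegenerate maximizer $(\xi_i,s_i)$. For the normal, extreme value and logistic families this follows from $(\log g)''<0$.

For $t_\nu$ it is the known geodesic convexity of the likelihood (see Kent and Tyler, 1991, and Auderset, Mazza and Ruh, 2005). In detail, put $\mu=-\xi/s$ and $\sigma=1/s$. Up to a constant, $-\ell_i$ is the sample average of
$$\tfrac{\nu+1}2\log\frac{\sigma^2+(x-\mu)^2}{\sigma}+\tfrac{\nu-1}2\log\frac1\sigma .$$
Each logarithm is a Busemann function of the hyperbolic plane. Its Riemannian Hessian is nonnegative, and degenerates only along the geodesic toward the corresponding boundary point. Three distinct points make the sum positive definite.

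**Step 3 (Linear independence).** Put $\psi_i(x)=\frac d{dx}\log g_i(\xi_i+s_ix)$. For any values of the $(\xi_i,s_i)$, we claim that the five functions
$$\psi_1',\quad(x\psi_1)',\quad\psi_2',\quad(x\psi_2)',\quad\psi_2-\psi_1 \tag{A.2}$$
are linearly independent on every interval.

The $\psi_i$ are meromorphic, with simple nonreal poles. There are none for the normal and extreme value families, two for $t_\nu$, and infinitely many for the logistic. So one of the two functions, say $\psi_2$, has a pole $z$ that the other lacks. Suppose that, with real coefficients,
$$\{(c_1+c_2x)\psi_1\}'+\{(c_3+c_4x)\psi_2\}'+c_5(\psi_2-\psi_1)=0 .$$
The double pole at $z$ gives $c_3+c_4z=0$, so $c_3=c_4=0$. The residue at $z$ gives $c_5=0$. Then $(c_1+c_2x)\psi_1$ is constant. Since $\psi_1$ has a real zero, $c_1=c_2=0$.

**Step 4 (A balanced sample).** Let $F_i$ be $g_i$ conditioned on a long interval $I$. The quantity $\Delta(F_i)$ is the Kullback–Leibler distance from $F_i$ to $M_1$ minus its distance to $M_2$. As $I$ grows, the distance to $M_i$ tends to zero. The distance to the other family stays bounded away from zero by Pinsker's inequality, since that family is closed in total variation and does not contain $g_i$. So we can fix $I$ with $\Delta(F_1)<0<\Delta(F_2)$.

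For $0\le u\le1$, let $x(u)$ consist of the quantiles of $(1-u)F_1+uF_2$ at the levels $(l-\frac12)/m$, $l=1,\dots,m$. For large $m$, (A.1) confines the maximizers for all these samples to one compact set. Empirical averages converge uniformly in $u$ and over that set. Hence, for a fixed large $m$, $\Delta(x(u))$ changes sign, and the empirical Gram matrix of (A.2) is nonsingular for every $u$. Choose a sample $x^0$ on this path with $\Delta(x^0)=0$.

Differentiate the likelihood equations with respect to the sample. The gradients of $\xi_1,s_1,\xi_2,s_2$ and $\Delta$ span the same space as the functions (A.2) evaluated at the sample points. Thus
$$x\mapsto(\xi_1,s_1,\xi_2,s_2,\Delta)$$
is a submersion at $x^0$.

**Step 5 (The limiting form of (4.3)).** For a sample $x$, let $\varphi_{i,x}(\delta)=(\delta+\xi_i)/s_i$. By Step 4 we can find samples $x^1,x^2$ near $x^0$, a number $\varrho<1$ near $1$, and points $z_1\ne z_2$, such that for $j=1,2$,
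$$\Delta(x^j)=0,\qquad \varphi_{1,x^j}=\varphi_{1,x^0},\qquad \varphi_{2,x^j}-z_j=\varrho\,(\varphi_{2,x^0}-z_j).$$
Put $f_j(t)=w(t-z_j)$ for $j=1,2$, and $f_0=-f_1-f_2-\epsilon w$. Then
$$\sum_{j=0}^2f_j\circ\varphi_{1,x^j}=-\epsilon\,w\circ\varphi_{1,x^0}\le-cw .$$
Also, writing $t=\varphi_{2,x^0}(\delta)$,
$$\sum_{j=0}^2f_j\circ\varphi_{2,x^j}(\delta)=\sum_{j=1}^2\frac{(1-\varrho)\,|t-z_j|}{(1+\varrho|t-z_j|)(1+|t-z_j|)}-\epsilon\,w(t).$$
Because $z_1\ne z_2$, this is at least $cw(\delta)$ for small $\epsilon$.

**Step 6 (Passage to large $n$).** Write $n=Nm+m'$ with $0\le m'<m$. Let $y(x)$ consist of $N$ copies of $x$ together with $m'$ zeros. We may use $y(x)$ in place of its configuration in (4.1). This changes $t$ by a fixed affine map, which can be absorbed into $f_j$. The density (4.1) is then proportional to
$$e^{Nm\,\ell_i(\xi,s;x)}\,s^{m'-2}\,g_i(\xi)^{m'}.$$

By (A.1) and Laplace's method, the following hold uniformly for $x$ near $x^0$. This density concentrates at $(\xi_i,s_i)$, the variable $1+|\xi|+s$ is uniformly integrable under it, and
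$$n^{-1}\log B^N(y(x))\to\Delta(x).$$
For large $N$, (A.1) applied to each copy also gives the continuity required of boundary points, by dominated convergence.

The function $\Delta$ takes both signs arbitrarily near each $x^j$. So for large $n$ there is a segment, shrinking to $x^j$, at whose two ends $B^N(y(x))-b$ has opposite signs. The supports of $Q_1$ restricted to $\{B^N>b\}$ and to $\{B^N\le b\}$ are closed sets. They cover the configurations along the segment, and each contains one end. By connectedness they share a point $a^j$ of the segment, and this is a boundary point.

Finally, for each $j$,
$$\sup_\delta\frac{\big|f_j((\delta+\xi)/s)-f_j\circ\varphi_{i,x^j}(\delta)\big|}{w(\delta)}$$
tends to zero as $(\xi,s)$ approaches the maximizer for $x^j$, and it is at most $C(1+|\xi|+s)$ by (4.2). The inequalities of Step 5 therefore give (4.3) for all large $n$. Lemma 3 completes the proof. □
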